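# Logic + control: On the cost of an exact semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate specification says which atoms a logic program must compute and which it may compute. Drabent suggested that program development should preserve such a specification, rather than the semantics of a program. We prove that this gives more power. A semantics-preserving development is committed to a single set of atoms between the two bounds. For some specifications, deciding whether a query succeeds is intractable for every such set, although a correct and complete pruned program is efficient.

Our complexity results concern queries whose unknowns are logical variables over a finite domain. The lower bounds assume that the polynomial hierarchy does not collapse. For conjunctions of constraints from a finite language we obtain a decidable dichotomy: some set between the bounds is tractable iff a set defined constraint by constraint is. For MaxSAT with approximation ratio $\alpha$ we find a sharp threshold: a tractable set exists iff $\alpha\le 1/2$, whereas pruning that respects only the approximate specification reaches $3/4$ with polynomial delay. For a specially constructed specification over the natural numbers, we prove an unconditional separation between decidability and undecidability.

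## 1 Introduction

This paper asks whether approximate specifications are only a convenience in proofs, or whether some programs cannot be obtained without them.

In the view of Kowalski (1979), the logic of a program fixes what is computed, and control affects only efficiency. Development by semantics-preserving transformations agrees with this view. The first program fixes a relation, and all later steps keep it. Drabent (2018) constructed the SAT solver of Howe and King (2012) differently. He fixed two sets of ground atoms, $S_{compl}\subseteq S_{corr}$, and required each version of the program to compute all of the first and nothing outside the second. He argued from this example that semantics-preserving transformations may be insufficient, because the semantics of the final program is not known at the start.

There is an obvious reply. A developer with enough foresight could choose the right set $M$ between $S_{compl}$ and $S_{corr}$, and preserve it from then on. We call any such $M$ an *exact semantics*. We call it *tractable* if one can decide in polynomial time whether an intended query has an instance in $M$. To refute the reply one needs a lower bound for all these sets, however they are defined.

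We prove such bounds. In the first three results the unknowns of a problem are logical variables over a finite domain, as in the solver of Howe and King.

1. **A dichotomy** (Theorem 5). Let both specifications describe conjunctions of constraints from a finite language. Unless NP ⊆ P/poly, a tractable exact semantics exists iff there is one that is itself defined constraint by constraint. This is characterized by a decidable algebraic condition.

2. **A separation for the SAT solver** (Theorem 7). Keep Drabent's specification for correctness and his form of queries, with at most four literals per clause. Require completeness only for the assignments that satisfy at least half of the literals of each clause. A pruned logic program meets this specification with polynomial delay. No exact semantics is tractable, unless NP ⊆ P/poly.

3. **A sharp threshold for MaxSAT** (Theorem 8). Require all assignments satisfying at least $k$ clauses, and allow those satisfying at least $\alpha k$. A tractable exact semantics exists for $\alpha\le 1/2$. None exists for $\alpha>1/2$, unless coNP ⊆ NP/poly. A pruned program attains $\alpha=3/4$ with polynomial delay.

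4. **An unconditional separation** (Theorem 11). For a certain decidable specification over the natural numbers, a correct and complete pruned program answers or fails on each intended query. For every exact semantics, success of these queries is undecidable.

Each of the two inclusions above would collapse the polynomial hierarchy (Karp and Lipton 1980; Yap 1983). In the positive results the control may inspect the whole query, and it does the algorithmic work. The lower bounds allow the same freedom, since they hold for arbitrary algorithms.

**Related work.** Approximate specifications and completeness of pruned SLD-trees are treated by Drabent (2016; 2018). For semantics-preserving transformations see Pettorossi et al. (2010), and for a refinement calculus see Hayes et al. (2002). Our lower bounds do not depend on a choice of transformation rules.

The specifications of Section 4 correspond to promise constraint satisfaction problems (Austrin et al. 2017; Brakensiek and Guruswami 2021). The promise and the linear programming algorithm of Section 5 come from those papers. The closest lower bounds are due to Barto (2019) and Asimi and Barto (2021). They show that certain tractable promise problems have no tractable finite constraint language between their two sides. There the intermediate object is assumed to be a constraint language. Here it is an arbitrary set of atoms, and Theorem 4 bridges the difference.

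Enumerating all good solutions together with some acceptable ones was studied by Kobayashi et al. (2020). Theorem 3 adapts the usual backtracking method of enumeration (see Creignou and Hébrard 1997) to that setting. The proof of Theorem 4 uses the idea of a shattered set (Sauer 1972). Lemma 10 is a variant of a direct product theorem of Drucker (2013); we prove the variant we need.

**Preliminaries.** Our notation for definite programs follows Apt (1997). Program clauses are called *rules*, and "clause" refers to propositional data. The set of ground instances of $Q$ is $ground(Q)$. A term or atom without repeated variables is *linear*.

Pruning is modelled as in Drabent (2018). A *c-selection rule* maps a query to one of its atoms and to a subset of the program. Only the rules of this subset are used to build the children of the query.

A literal is written `true-X` or `false-X`. A clause is a list of literals, and a formula is a list of clauses. A ground literal is true when its two components are equal. A *non-uniform reduction* is a polynomial-time many-one reduction with polynomial advice.

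**Outline of the paper.** Section 2 introduces the notions, and Section 3 shows what pruning can achieve. Sections 4–7 prove the four results in turn. Section 8 discusses them.

## 2 Approximate specifications and exact semantics

We specify only the main predicate of a program.

**Definition 1.** A **task** consists of a set $\mathcal Q$ of atoms, the *intended queries*, and an approximate specification $S_{compl}\subseteq S_{corr}$.

A **solver** is an algorithm which, given $Q\in\mathcal Q$, outputs a sequence of instances of $Q$, its *answers*. Let $Ans(Q)$ be the set of ground instances of these answers. The solver **meets** the specification if, for each $Q\in\mathcal Q$,
$$ground(Q)\cap S_{compl}\ \subseteq\ Ans(Q)\ \subseteq\ S_{corr}.$$

An **exact semantics** is any set $M$ with $S_{compl}\subseteq M\subseteq S_{corr}$. Its **success problem** is
$$Succ(M)=\{\,Q\in\mathcal Q\mid ground(Q)\cap M\neq\emptyset\,\}.$$
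A solver is **exact** if there is an exact semantics $M$ such that $Ans(Q)=ground(Q)\cap M$ for all $Q\in\mathcal Q$.

Semantics-preserving development produces only exact solvers. Start from any correct and complete program, and let $M$ be the part of its least Herbrand model for the main predicate. Apply any transformations that preserve $M$, and add any sound control that loses no answers. The result computes $ground(Q)\cap M$ for each $Q$.

Exactness can also be described without mentioning $M$. A solver that meets the specification is exact iff
$$Ans(Q)\cap ground(Q')\subseteq Ans(Q')\qquad\text{for all }Q,Q'\in\mathcal Q. \tag{1}$$
For the "if" part, take $M=S_{compl}\cup\bigcup_Q Ans(Q)$. So an exact solver that produces a ground atom for one query produces it for every intended query of which it is an instance.

A solver **responds** when it outputs its first answer, or halts without one. It has **polynomial delay** if it repeats no answer, and the time until each next answer, or until halting, is polynomial in the size of the query.

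The response of an exact solver decides $Succ(M)$. Thus a lower bound for all the problems $Succ(M)$ is a lower bound on the response time of all exact solvers.

## 3 Pruning that meets an approximate specification

This section shows that one efficiently found answer suffices to obtain a complete program with polynomial delay.

**Definition 2.** A task is **finite-domain** if there are a finite set $D$ of constants and a set of pairwise non-unifiable linear atoms, called *forms*, such that:

- $\mathcal Q$ consists of all atoms obtained from a form by replacing its variables with variables (possibly repeated) or elements of $D$. The replaced positions are the *slots*.
- If an instance of an intended query is in $S_{corr}$, then its slots hold elements of $D$.

A **search algorithm** is a polynomial-time algorithm which, given $Q\in\mathcal Q$, returns an instance of $Q$ in $S_{corr}$ or gives up. It may give up only when $Q$ has no instance in $S_{compl}$.

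We assume two definite procedures. The procedure $slots$ returns the list of the terms in the slots of an intended query, without instantiating the query. The procedure $test$ accepts the arguments of the ground intended queries in $S_{corr}$, and of no atoms outside $S_{corr}$. Under the Prolog selection rule both run in polynomial time and succeed at most once, with $test$ called on ground arguments. For all the finite-domain tasks below, they are routine list traversals.

For the main predicate $p$, consider the following generate-and-test program.

$$
\begin{aligned}
&p(\bar X)\leftarrow slots(\bar X,Vs),\ pick(Vs,Ws),\ Vs=Ws,\ test(\bar X).\\
&pick([\,],[\,]).\\
&pick([V|Vs],[d|Ws])\leftarrow pick(Vs,Ws).\qquad\text{(one rule for each }d\in D)\\
&X=X.
\end{aligned}\tag{2}
$$

**Theorem 3 (pruning).** For a finite-domain task with procedures $slots$ and $test$ as above, the following are equivalent.

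1. The task has a search algorithm.
2. Under some polynomial-time c-selection rule and depth-first search, program (2) meets the specification with polynomial delay.
3. Some solver meets the specification and responds in polynomial time.

*Proof.* Clearly 2 implies 3. Taking a ground instance of the first answer shows that 3 implies 1.

Let $g$ be a search algorithm. By renaming its input we may assume that it treats variants alike. Let $Q$ have $h$ slots. For a word $v\in D^i$ with $i\le h$, let $Q_v$ be the result of unifying the first $i$ slots with $v$. If the unification fails, we say that $g$ gives up on $Q_v$.

We define the *kept* words, each with a *witness* in $ground(Q_v)\cap S_{corr}$. The empty word is kept if $g$ succeeds on $Q$, and its witness is $g(Q)$. Let $v$ be kept, with $|v|<h$, and let $d\in D$.

- If $g$ succeeds on $Q_{vd}$, then $vd$ is kept, with witness $g(Q_{vd})$.
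- Otherwise $vd$ is kept iff the witness of $v$ has $d$ in slot $|v|+1$. It then inherits that witness.

The control selects the leftmost atom and prunes only the recursive rules for $pick$. A node at which these rules apply contains the arguments of $Q$, up to renaming, in its $test$-atom. It contains the word $v$ picked so far in its equation. The rule for $d$ is used iff $vd$ is kept. This is computable from the node in polynomial time.

Every kept word shorter than $h$ has a kept extension. For a kept word $v$ of length $h$, the atom $Q_v$ is its own witness, so the equation and the test succeed. Hence each kept word leads to an answer in polynomial time. Different words of length $h$ give different ground answers, all in $S_{corr}$. This proves correctness and polynomial delay.

If $Q_v\in S_{compl}$ with $|v|=h$, then $g$ succeeds for every prefix of $v$. So $v$ is kept and $Q_v$ is an answer. ∎

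**Remark.** Suppose that $Succ(M)$ is in P and that $M$ has a procedure $test$. Instantiating one variable at a time gives a search algorithm for the specification $S_{compl}=S_{corr}=M$. Theorem 3 then gives an exact solver with polynomial delay, whose pruning loses no answers.

## 4 Conjunctions of constraints

### 4.1 The notions

Fix $D$ and finitely many pairwise non-unifiable linear terms, called *shapes*. Examples are `r(X,Y,Z)` and `[true-X,false-Y]`. A *constraint* is obtained from a shape by replacing its variables with variables or elements of $D$. The intended queries are the atoms $csp([u_1,\ldots,u_n])$ in which each $u_j$ is a constraint.

For a set $C$ of ground constraints, let
$$S(C)=\{\,csp([c_1,\ldots,c_n])\mid n\ge0,\ c_1,\ldots,c_n\in C\,\}.$$
We consider approximate specifications $S(A),S(B)$, where $A\subseteq B$ and $A$ contains a constraint of each shape.

A set $C$ determines one relation on $D$ for each shape. The problem $Succ(S(C))$ is the constraint satisfaction problem for these relations, with constants. Call $C$ **easy** if its relations are preserved by an operation $f\colon D^4\to D$ satisfying
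$$f(x,x,x,x)=x,\qquad f(x,y,z,x)=f(y,x,y,z).$$

We use the dichotomy theorem for constraint satisfaction: $Succ(S(C))$ is in P if $C$ is easy, and is NP-complete otherwise (Bulatov et al. 2005; Bulatov 2017; Zhuk 2020). This form of the condition is due to Kearnes et al. (2014). For $|D|=2$, the set $C$ is easy iff it is preserved by conjunction, disjunction, ternary majority, or $x\oplus y\oplus z$. These are the tractable cases of Schaefer (1978).

### 4.2 The dichotomy

An exact semantics need not have the form $S(C)$. It may count constraints, depend on their order, or be undecidable. The next theorem shows that this freedom does not help.

**Theorem 4 (locality).** Let $M$ be an exact semantics for $S(A),S(B)$, and let $m\ge1$. There are a set $C$ with $A\subseteq C\subseteq B$ and a map $Q\mapsto Q'$, defined on the intended queries with at most $m$ constraints, such that
$$Q\in Succ(S(C))\quad\text{iff}\quad Q'\in Succ(M).$$
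The query $Q'$ has $O(m^{|B\setminus A|+1})$ constraints. It is computable in polynomial time from $Q$ and an advice string of length polynomial in $m$.

We first derive the classification, and then prove Theorem 4.

**Theorem 5 (dichotomy).** Consider the specification $S(A),S(B)$.

1. If some $C$ with $A\subseteq C\subseteq B$ is easy, then there is an exact solver with polynomial delay. It is a definite program with pruning that loses no answers.
2. Otherwise, for every exact semantics $M$, the problem $Succ(M)$ is NP-hard under non-uniform reductions. So no exact solver responds in polynomial time, unless NP ⊆ P/poly.

It is decidable which case holds.

*Proof.* In case 1, apply the remark after Theorem 3 to $S(C)$.

In case 2, SAT reduces to $Succ(S(C))$ for each of the finitely many sets $C$ between $A$ and $B$. Let a polynomial $m(n)$ bound the number of constraints that these reductions produce on inputs of length $n$. For each $n$, apply Theorem 4 with $m(n)$, and add the resulting $C$ to the advice. Now compose the reduction for $C$ with the map $Q\mapsto Q'$.

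For decidability, there are only finitely many sets $C$ and operations $f$ to try. ∎

*Proof (of Theorem 4).* Let $L=m|B|$. Fix a form whose list has $L^{|B\setminus A|+1}$ positions of each shape.

A *filling* of a set $I$ of positions *over* $C$ assigns to each position in $I$ an element of $C$ of the shape of that position. A filling is *extendable* if some instance of the form that belongs to $M$ agrees with it. Call a pair $(C,I)$ *good* if

- $A\subseteq C\subseteq B$,
- $I$ contains exactly $L^{|B\setminus C|+1}$ positions of each shape, and
- every filling of $I$ over $C$ is extendable.

As $S(A)\subseteq M$, the set $A$ and the set of all positions form a good pair. Choose a good pair $(C,I)$ with $|C|$ largest. Split $I$ into $L$ sets $I_{j,b}$, for $1\le j\le m$ and $b\in B$, each with $L^{|B\setminus C|}$ positions of each shape.

Let $b\in B\setminus C$. The pair $(C\cup\{b\},I_{j,b})$ satisfies the first two conditions, but it is not good. So some filling $v_{j,b}$ of $I_{j,b}$ over $C\cup\{b\}$ is not extendable. The advice consists of $C$, the sets $I_{j,b}$, and these fillings.

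Given $Q=csp([u_1,\ldots,u_n])$ with $n\le m$, build an instance $Q'$ of the form. For each $j\le n$ and each $b\in B$ of the same shape as $u_j$:

- If $b\in C$, put $u_j$ at one position of $I_{j,b}$ of that shape.
- If $b\notin C$, put on $I_{j,b}$ the filling $v_{j,b}$, with every entry $b$ replaced by $u_j$.

Each remaining position gets its shape with fresh variables. Every $u_j$ occurs in $Q'$, because $C$ contains a constraint of each shape.

Suppose that $Q\theta\in S(C)$, where $\theta$ binds only the variables of $Q$. The positions treated in the two cases above lie in $I$, and in $Q'\theta$ they hold elements of $C$. Complete them to a filling of $I$ over $C$. This filling is extendable, so $Q'$ has an instance in $M$.

Conversely, suppose that $Q'\theta\in M$, and let $b=u_j\theta$. Then $b\in B$, as $M\subseteq S(B)$. If $b\notin C$, then $Q'\theta$ agrees with $v_{j,b}$ on $I_{j,b}$, although $v_{j,b}$ is not extendable. Hence $u_j\theta\in C$ for each $j$, and $Q\theta\in S(C)$. ∎

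**Remarks.** In case 1 of Theorem 5, the useful semantics may differ from both bounds. Take one shape with four Boolean arguments. Let $A$ say that exactly one argument is true, and $B$ that the arguments are not all equal. Neither is easy, but "an odd number of arguments are true" lies between them and is easy.

The advice in case 2 is unlikely to be removable, in the following sense.

**Proposition 6.** Assume that $S(A),S(B)$ has a search algorithm $g$. If one deterministic polynomial-time oracle machine decides SAT with the oracle $Succ(M)$ for every exact semantics $M$, then NP = coNP.

*Proof.* Fix an input formula. Call a finite set $W\subseteq S(B)$ *closed* if, in the run with the oracle $Succ(W)$, the algorithm $g$ gives up on each intended query answered negatively. Such a run is also the run with the oracle $Succ(S(A)\cup W)$, so its verdict is right.

To obtain a closed set, start from $\emptyset$ and repeatedly add $g(Q)$ for a query $Q$ that violates the condition. The added atoms are new and of bounded size, so the process ends. Keeping one witness for each positive answer leaves the run unchanged. Thus each formula has a closed set of polynomial size. For an unsatisfiable formula, this set is a certificate checkable in polynomial time. ∎

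## 5 SAT solver – a separation

We now return to the example of Drabent (2018).

**Specification.** The intended queries are $sat(u,l)$, where $u$ represents a formula in CNF and $l$ lists its variables. We restrict clauses to between one and four literals.

Let $S_{sat}$ be Drabent's specification for correctness. It contains a ground atom $sat(u,l)$ when $l$ is a list of truth values, and $u$ is a list of terms $[t_1,\ldots,t_i|s]$ in which $t_i$ has the form $t\text{-}t$.

His specification for completeness agrees with $S_{sat}$ on the instances of intended queries, so his own solver is exact. We use a weaker one. Let $S_{half}$ contain $sat(u,l)$ when $l$ is a list of truth values, and $u$ is a list of ground clauses of the above lengths, each with at least half of its literals true.

**Theorem 7 (separation).** Consider the specification $S_{half},S_{sat}$ and the queries above.

1. A definite program with a polynomial-time c-selection rule meets the specification with polynomial delay.
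2. For every exact semantics, the success problem is NP-hard under non-uniform reductions.

*Proof.* Let $D=\{\mathtt{true},\mathtt{false}\}$. Take as shapes the clauses of one to four literals, with fixed signs and distinct variables. Let $A$ be the set of ground clauses with at least half of their literals true. Let $B$ be the set of those with at least one true literal.

*Part 1.* We give a search algorithm for $S(A),S(B)$. Let a query have variables $X_1,\ldots,X_n$. Introduce rational unknowns $z_0,\ldots,z_n$, and give the terms `true`, `false` and $X_i$ the values $z_0$, $-z_0$ and $z_i$. The *weight* of a literal $\mathtt{true}\text{-}t$ is the value of $t$. The weight of $\mathtt{false}\text{-}t$ is its negation. Let $K$ be the cone in which $z_0\ge0$ and the weights of each clause have a non-negative sum.

For each $i=0,\ldots,n$, use linear programming to find a point $z^{(i)}\in K$ whose $i$-th coordinate is $1$ or $-1$. Give up if there is none. An instance in $S(A)$ yields a point of $K$ with all coordinates $\pm1$, so the algorithm gives up only when it may.

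Each coordinate of $z=\sum_i\lambda^i z^{(i)}$ is a non-zero polynomial in $\lambda$ of degree at most $n$. So some positive integer $\lambda\le n(n+1)+1$ makes all coordinates non-zero. Then $z\in K$ and $z_0>0$. Set $X_i$ to `true` iff $z_i>0$. In each clause the weights are non-zero and have a non-negative sum. One of them is therefore positive, and its literal is true.

Apply Theorem 3, and add the rule
$$sat(U,L)\leftarrow csp(U),\ \mathit{tflist}(L),$$
where $\mathit{tflist}$ defines the lists of truth values. The answers of $csp$ are ground. So for an intended query the second call is ground, and it succeeds once.

*Part 2.* No $C$ between $A$ and $B$ is easy. On two-literal clauses $A$ and $B$ agree. The relation $x\lor y$ is preserved by neither conjunction nor $x\oplus y\oplus z$. The relation $\neg x\lor\neg y$ is not preserved by disjunction. For majority, consider the clause with four positive literals. The majority of $1100,1010,1001$ is $1000$, and we obtain $0100$ and $0010$ in the same way. The majority of these three is $0000$, which $B$ excludes. So case 2 of Theorem 5 applies.

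It remains to pass to the queries for $sat$. They have no constants in place of variables, and they carry a second argument. Let $Q=csp(u)$ have the terms $t_1,\ldots,t_h$ in its slots. Take new variables $T,F,Y_1,\ldots,Y_h$. Let $Z_i$ be $T$ if $t_i$ is `true`, and $F$ if $t_i$ is `false`. Otherwise let $Z_i$ be $Y_j$, for the least $j$ with $t_j=t_i$. Let $u^+$ consist of

- the clauses $[\mathtt{true}\text{-}T]$ and $[\mathtt{false}\text{-}F]$,
- the clauses of $u$, with $Y_i$ in slot $i$, and
- the clauses $[\mathtt{true}\text{-}Y_i,\mathtt{false}\text{-}Z_i]$ and $[\mathtt{false}\text{-}Y_i,\mathtt{true}\text{-}Z_i]$, for each $i$.

Put $Q^+=sat(u^+,[T,F,Y_1,\ldots,Y_h])$.

In an instance of $Q^+$ in $S_{sat}$, all variables have truth values, $T$ is true, $F$ is false, and $Z_i$ has the value of $Y_i$. So these instances correspond one-to-one to the instances $H\in S(B)$ of $Q$. As each $Z_i$ has the value of $Y_i$, the atom corresponding to $H$ depends only on $H$, and not on $Q$. Call it $e(H)$. If $H\in S(A)$ then $e(H)\in S_{half}$, since the added clauses are true and have at most two literals.

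Let $M'$ be an exact semantics for $S_{half},S_{sat}$. Then $M=\{H\in S(B)\mid e(H)\in M'\}$ is an exact semantics for $S(A),S(B)$. Moreover, $Q\in Succ(M)$ iff $Q^+\in Succ(M')$. ∎

## 6 MaxSAT – a sharp threshold

### 6.1 The specification and the result

An approximation ratio naturally gives an approximate specification. The intended queries are now $maxsat(u,k)$, where $k$ is a numeral and $u$ is a list of clauses of any lengths. Each literal holds a variable or a truth value.

For $0<\alpha\le1$, let $S_\alpha$ be the set of ground intended queries $maxsat(u,k)$ in which at least $\alpha k$ clauses of $u$ are true.

**Theorem 8 (threshold).** Consider the specification $S_1,S_\alpha$.

1. If $\alpha\le1/2$, there is an exact solver with polynomial delay.
2. If $\alpha>1/2$, no exact semantics has its success problem in P/poly, unless coNP ⊆ NP/poly. This holds even for queries with two literals in each clause.
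3. If $\alpha\le3/4$, a definite program with a polynomial-time c-selection rule meets the specification with polynomial delay.

*Proof (of parts 1 and 3).* Let $M$ contain a ground intended query $maxsat(u,k)$ when at least $k/2$ clauses contain `true-true`, or at least $k/2$ clauses contain `false-false`. Then $S_1\subseteq M\subseteq S_{1/2}$. A query has an instance in $M$ iff making all its variables true, or all of them false, gives one. Part 1 follows by the remark after Theorem 3.

MaxSAT has a deterministic polynomial-time algorithm that satisfies at least $3/4$ of the optimal number of clauses (Goemans and Williamson 1994). Set aside the clauses that are already true, delete the false literals, and run this algorithm. Give up if the resulting instance is not in $S_{3/4}$. This is a search algorithm for $S_1,S_{3/4}$, so Theorem 3 gives part 3. ∎

Theorem 4 does not give part 2, because $S_\alpha$ allows any particular clause to be false. Instead we measure the density of $M$ among random atoms with a given proportion of true clauses. At some proportion this density must drop steeply, and we place a hard instance there. The resulting algorithm succeeds only with a small probability. Lemma 10 shows that this probability is large enough.

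### 6.2 Two lemmas

We write $1$ and $0$ for the truth values. An *edge* is a pair of variables or truth values, and a *graph* is a non-empty list of edges. An assignment turns each edge into one of the *letters* $00,01,10,11$. The letters $01$ and $10$ are *cut*.

**Lemma 9 (gap instances).** There are $\delta>0$ and a polynomial-time map from Boolean circuits $\Phi$ to graphs such that, for satisfiable $\Phi$:

1. Some assignment cuts exactly $3/4$ of the edges and turns all the others into $00$.
2. From any assignment that cuts more than a fraction $3/4-\delta$ of the edges, a satisfying input of $\Phi$ can be computed in polynomial time.

The same holds with $11$ in place of $00$.

*Proof.* We use the PCP theorem in the form of assignment testers (Dinur 2007). It gives a constant $\gamma>0$ and a polynomial-time map from a circuit $\Psi(x)$ to a list of Boolean constraints of bounded arity, on variables $x,y$. Each satisfying input of $\Psi$ extends to a solution of all the constraints. Each assignment violates at least a fraction $\gamma d$ of them, where $d$ is the relative Hamming distance from its $x$-part to the satisfying inputs of $\Psi$.

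Take a code with polynomial-time encoding, and polynomial-time decoding from a constant fraction of errors. Let $\Psi$ accept exactly the encodings of the satisfying inputs of $\Phi$. Express each resulting constraint, using auxiliary variables, by a bounded number of triples "exactly one of $x,y,z$ is true" (Schaefer 1978). The triples have a common solution. For some constant $\delta'>0$, any assignment violating less than a fraction $\delta'$ of them decodes to a satisfying input of $\Phi$.

Replace each triple $x,y,z$ by twelve edges. Six of them form two copies of the triangle on $x,y,z$. For each of the three entries $w$ of the triple, add the edges $(w,w')$ and $(w',0)$, with $w'$ a new variable. At most $2-w$ of these two edges are cut, and $w'=1-w$ attains the bound.

When $0,1,2,3$ entries of the triple are true, at most $6,9,8,3$ of its edges are cut, respectively. When one entry is true and each $w'$ is $1-w$, nine edges are cut and three are $00$. This proves 1, and it proves 2 with $\delta=\delta'/12$. For the last claim, replace the constant $0$ by $1$ and complement the assignments. ∎

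**Lemma 10 (after Drucker 2013).** Suppose that for each $n$ there are a number $r\ge1$ and a randomized circuit, with $r$ and the circuit size polynomially bounded in $n$, that behave as follows. Given $s=64r^2$ formulas of length $n$, exactly $r$ of them unsatisfiable, the circuit outputs the set of indices of those $r$ formulas with probability at least $2^{-r}$. Then coNP ⊆ NP/poly.

*Proof.* Let $\ell=4r$. Let $\mathcal U$ and $\mathcal V$ be arbitrary distributions on the unsatisfiable and on the satisfiable formulas of length $n$. We claim that some nondeterministic circuit $T$, of a fixed polynomial size, satisfies
$$\Pr_{\mathcal U}[T\text{ accepts}]-\Pr_{\mathcal V}[T\text{ accepts}]>1/\ell. \tag{3}$$

Assume not. For each $j\le s$, independently draw a formula $u_j$ from $\mathcal U$ and a list $V_j$ of $\ell$ independent formulas from $\mathcal V$. Let $Y\subseteq Z\subseteq\{1,\ldots,s\}$ with $|Z|=r$. Run the given circuit with $u_j$ as its $j$-th input for $j\in Y$, and with a uniformly random entry of $V_j$ for $j\notin Y$. Let $W(Y,Z)$ be the probability that it outputs $Z$. For every outcome of the draws,
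$$W(Z,Z)\ge2^{-r},\qquad \sum_Z W(\emptyset,Z)\le1. \tag{4}$$

Fix $Y$, $Z$ and $j\in Y$. Let $h(x)$ be the value of $W(Y,Z)$ with $u_j$ replaced by $x$, and put
$$\theta=\sum_{x\in V_j}h(x)=\ell\cdot W(Y\setminus\{j\},Z).$$
The function $h$ depends on neither $u_j$ nor $V_j$. Among $\ell+1$ non-negative numbers, at most one exceeds the sum of the others. By symmetry, a fresh sample $x$ from $\mathcal V$ therefore has $h(x)>\theta$ with probability at most $1/(\ell+1)$.

For fixed draws, $h(x)$ is a fixed multiple of the size of a set recognized by a polynomial-size circuit with parameter $x$. The protocol of Goldwasser and Sipser (1986) certifies lower bounds on such sizes up to a factor of two. Amplifying it and fixing its coins gives a nondeterministic circuit of polynomial size that accepts when $h(x)>2\theta$ and rejects when $h(x)\le\theta$. This circuit does not depend on $u_j$, and by assumption it violates (3). Averaging over the draws,
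$$\Pr[\,h(u_j)>2\theta\,]\le\frac1{\ell+1}+\frac1\ell\le\frac1{2r}.$$
Outside this event, $W(Y,Z)\le 8r\cdot W(Y\setminus\{j\},Z)$.

Start with $Y=Z$ and remove its elements in a fixed order. With probability at least $1/2$, all $r$ steps satisfy this inequality, and then $W(\emptyset,Z)\ge(16r)^{-r}$. Taking expectations in (4), we obtain the contradiction
$$1\ \ge\ \frac12\binom sr(16r)^{-r}\ \ge\ \frac12\Big(\frac{s}{16r^2}\Big)^r\ \ge\ 2.$$
The claim follows.

By the minimax theorem there is one distribution on these circuits under which the acceptance probability of each unsatisfiable formula exceeds that of each satisfiable formula by at least $1/\ell$. Some sample of $O(n\ell^2)$ circuits approximates all these probabilities within $1/(3\ell)$. Accept when sufficiently many of the sampled circuits accept. This is a nondeterministic circuit of polynomial size for unsatisfiability. ∎

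### 6.3 The lower bound

*Proof (of part 2 of Theorem 8).* Let $\alpha>1/2$, and let $M$ be an exact semantics with $Succ(M)$ in P/poly. Fix $n$. We construct a circuit as in Lemma 10.

*Parameters.* Choose a rational $\varepsilon>0$ with $\alpha(2-2\varepsilon)\ge1+2\varepsilon$. Take $\delta$ from Lemma 9, and let $J=\lceil1/(\varepsilon\delta)\rceil$. These numbers do not depend on $n$.

For a number $t$, put $r=t+2$ and consider $64r^2$ formulas of length $n$. Let $\Phi$ be a circuit that accepts a set of $r$ indices together with satisfying assignments for all the other formulas. Let $v(t)$ bound the number of variables of the graph for $\Phi$ from Lemma 9. It is a polynomial in $n$ and $t$. Define
$$t_0=1,\qquad t_{i+1}=t_i+v(t_i)+1.$$
As $J$ is constant, $t_J$ is polynomial in $n$. Choose $N$, polynomial in $n$, so that $2\varepsilon N$ is an integer and $e^{-2\varepsilon^2N}<2^{-t_J}$.

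*From clauses to cuts.* For a list $w$ of $N$ edges, let $Q(w)=maxsat(u,(2-2\varepsilon)N)$, where $u$ has the two clauses
$$[\mathtt{true}\text{-}x,\ \mathtt{true}\text{-}y],\qquad[\mathtt{false}\text{-}x,\ \mathtt{false}\text{-}y]$$
for each edge $(x,y)$. If $w$ is a word of $N$ letters, $c$ of them cut, then exactly $N+c$ clauses are true. Let $F$ be the set of words $w$ with $Q(w)\in M$. Since $S_1\subseteq M\subseteq S_\alpha$,
$$c\ge(1-2\varepsilon)N\ \Longrightarrow\ w\in F\ \Longrightarrow\ c\ge2\varepsilon N. \tag{5}$$

*A drop in density.* We consider only those distributions $\mu$ on letters that give $01$ and $10$ equal probability. Let $b(\mu)=\mu(00)+\mu(11)$. Let $p(\mu)$ be the probability that $N$ independent samples from $\mu$ form a word of $F$. Define
$$P_i=\max\{\,p(\mu)\mid b(\mu)\ge\varepsilon+i\varepsilon\delta\,\},$$
with $P_i=0$ if there is no such $\mu$. The maximum exists by compactness.

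For the distribution with $\mu(00)=\varepsilon$ and $\mu(11)=0$, Markov's inequality and (5) give $p(\mu)\ge1/2$. So $P_0\ge2^{-t_0}$, while $P_J=0$. Hence for some $i<J$,
$$P_i\ge2^{-t_i},\qquad P_{i+1}<2^{-t_{i+1}}. \tag{6}$$
Write $t=t_i$, and let $\mu$ attain $P_i$.

If $b(\mu)\ge1-\varepsilon$, then (5) and Hoeffding's inequality give $p(\mu)\le e^{-2\varepsilon^2N}<2^{-t}$, contrary to (6). So the cut letters have total probability above $\varepsilon$. Also $b(\mu)\ge\varepsilon$, so one of $00$ and $11$ has probability at least $\varepsilon/2$. Assume that $00$ does. The other case uses the second version of Lemma 9.

Let $\nu$ give $00,01,10,11$ the probabilities $\frac14,\frac38,\frac38,0$. By the preceding paragraph, $\mu\ge\varepsilon\nu$ on each letter. Thus, for some distribution $\kappa$,
$$\mu=\varepsilon\nu+(1-\varepsilon)\kappa.$$

*The algorithm.* Let $r=t+2$. We are given $64r^2$ formulas, exactly $r$ of them unsatisfiable. Their circuit $\Phi$ is satisfiable, and each of its satisfying inputs names exactly those $r$ formulas. Build the graph $G$ for $\Phi$.

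Draw a list $w$ of $N$ edges independently. With probability $\varepsilon$, an entry is a uniformly random edge of $G$ with a random orientation. Otherwise it is a ground letter drawn from $\kappa$.

If $Q(w)\in Succ(M)$, instantiate its variables one at a time, using the circuits for $Succ(M)$, to find an assignment $\sigma$ with $w\sigma\in F$. Give the other variables of $G$ arbitrary values. Decode $\sigma$ by Lemma 9, and output the set of indices found.

*Its success probability.* Fix an assignment $\sigma$ that cuts a fraction $c$ of the edges of $G$. The letters of $w\sigma$ are independent, with a common distribution $\mu_\sigma$. It gives $01$ and $10$ equal probability, and
$$b(\mu_\sigma)=b(\mu)+\varepsilon\,(3/4-c).$$

For the assignment from part 1 of Lemma 9, we have $\mu_\sigma=\mu$. So $Q(w)\in Succ(M)$ with probability at least $2^{-t}$.

Call $\sigma$ *poor* if $c\le3/4-\delta$. Then $b(\mu_\sigma)\ge\varepsilon+(i+1)\varepsilon\delta$, so $p(\mu_\sigma)\le P_{i+1}$. By (6), the probability that $w\sigma\in F$ for some poor $\sigma$ is at most
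$$2^{v(t)}\,2^{-t_{i+1}}=2^{-t-1}.$$

With probability at least $2^{-t-1}$, the algorithm therefore finds an assignment that is not poor. Its output is then right.

The circuit stores $t$, the choice between $00$ and $11$, and $\kappa$. Round all sampling probabilities to polynomially many bits, so that the distribution of $w$ changes by at most $2^{-t-2}$ in total variation. The circuit has polynomial size and succeeds with probability at least $2^{-t-2}=2^{-r}$. Lemma 10 completes the proof. ∎

**Remark.** The proof uses the specification only through (5). Consider the analogous specification for MaxCut, which requires the cuts of size at least $k$ and allows those of size at least $\alpha k$. For any $\alpha>0$, taking $k=(1-2\varepsilon)N$ with $\varepsilon$ small gives (5). So for MaxCut no positive ratio has a tractable exact semantics, unless coNP ⊆ NP/poly.

## 7 A separation without complexity assumptions

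If P = NP, all the tasks above have efficient exact solvers. Over an infinite domain we can avoid any assumption.

**Theorem 11 (undecidability).** There is a task, with $\mathcal Q$, $S_{compl}$ and $S_{corr}$ decidable, such that:

1. A definite program with a computable c-selection rule, under breadth-first search, meets the specification and responds to every intended query.
2. For every exact semantics $M$, the problem $Succ(M)$ is undecidable. So no exact solver responds to every intended query.

*Proof.* Identify a number $k$ with the numeral $s^k(0)$. Let $H(e,t)$ mean that Turing machine $e$ halts on empty input within $t$ steps. Over the natural numbers, define
$$
\begin{aligned}
S_{compl}=\ &\{\,p(e,f,t,x,y)\mid t\text{ even},\ H(e,t),\ x<y,\ H(f,\min(x,y-x))\,\},\\
S_{corr}=\ &S_{compl}\ \cup\ \{\,p(e,f,t,x,x)\mid t\text{ even},\ H(e,t)\,\}\\
&\cup\ \{\,p(e,f,t,x,y)\mid t\text{ odd},\ x\ne y\,\}.
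\end{aligned}
$$
The intended queries are $p(e,f,\tau,\xi,\eta)$, where $e,f$ are numerals. Each of $\tau,\xi,\eta$ is a numeral or a term $s^k(V)$, with $V$ a variable.

*Part 1.* We describe a test that accepts only queries with an instance in $S_{corr}$, and rejects only queries without an instance in $S_{compl}$. Let $n$ be the size of the query. Apply the first matching case.

- If $\xi$ and $\eta$ are identical, reject.
- If $\tau$ is not ground, accept. We can give the variables values that exceed $n$, differ pairwise by more than $n$, and make $\tau$ odd. Then $x\neq y$.
- If $\tau$ is odd or $H(e,\tau)$ is false, reject.
- If $\xi$ and $\eta$ are unifiable, accept. There is an instance with $x=y$.
- Otherwise the query has at most one variable. Membership in $S_{compl}$ is the same for all its values from $2n$ on. Try the values up to $2n$, and accept iff an instance in $S_{compl}$ is found.

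As $S_{corr}$ is decidable, some definite program defines it, with $p$ occurring in no rule body. Prune all rules at a rejected intended query, and prune nothing elsewhere. A rejected query fails at once and loses no required answer. For an accepted query, breadth-first search finds every answer, and there is at least one.

*Part 2.* Assume that $Succ(M)$ is decidable. We decide whether a given machine $f$ halts.

Let $R_e=p(e,f,T,Z,Z)$. If $R_e\in Succ(M)$ then $e$ halts. The converse must fail for some $e$, since otherwise halting would be decidable. So by exhaustive search we find $e$ and an even $t$ such that $H(e,t)$ holds and $R_e\notin Succ(M)$.

Consider the query $p(e,f,t,X,Y)$. None of its instances in $M$ has $x=y$, so all of them are in $S_{compl}$. Hence the query is in $Succ(M)$ iff it has an instance in $S_{compl}$. This holds iff $f$ halts, a contradiction. ∎

## 8 Conclusions

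**Program transformations.** Drabent suggested that the difficulty with semantics-preserving development is that the final semantics is unknown in advance. Our results show a further difficulty: there may be no suitable semantics at all. For the specifications of Section 4, and up to polynomial factors, this is the only obstacle. Either a tractable semantics can be computed from the specification beforehand, or none exists unless NP ⊆ P/poly.

**Logic and control.** The additional power comes from pruning that removes optional answers differently for different queries. Under the stated assumptions, the efficient solvers in our separations must violate (1). They are nevertheless correct and complete with respect to a declarative specification. So requiring control to preserve the meaning of the logic excludes some efficient programs, while the weaker requirement used by Drabent admits them.

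**Limits and open problems.** The complexity lower bounds depend on representing unknowns by logical variables, so that one ground atom is an instance of many queries. They say nothing about programs that receive a ground description of a problem. The control of Theorem 3 is also more powerful than the delays and `nonvar` tests of Howe and King. We leave open whether such simple control can give a separation. We also leave open the threshold for other optimization problems, and whether part 2 of Theorem 8 follows from NP ⊄ P/poly alone.
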